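# Learning a set of directions in nearly linear time and memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner repeatedly chooses $k$ orthogonal directions $u_1,\dots,u_k$ in $\mathbb R^n$, sees a unit vector $x$, and gains $\sum_i(u_i^\top x+c)^2$. Koolen, Nie and Warmuth obtained optimal regret for this game using quadratic memory and at least cubic time per trial. They asked whether quadratic time is possible without much loss in regret. We show that nearly linear time suffices when the data sequence is fixed in advance. Our randomized algorithm uses $n\cdot\mathrm{poly}(k,\ln(nT))$ real operations per trial and as much memory. Its expected regret over $T$ trials is $(1+|c|)\,\mathrm{poly}(k,\ln(nT))\sqrt T$. For fixed $k$ and $c\ne0$ this is optimal up to logarithmic factors, although the dependence on $k$ is not optimal. The proof reduces the game to the unconstrained online eigenvector problem.

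## 1. Introduction

We study the following game of Koolen, Nie and Warmuth (2013). Fix a dimension $n$, a set size $1\le k<n$, a real constant $c$ and a known horizon $T\ge2$. In each trial the learner plays orthonormal vectors $u_1,\dots,u_k\in\mathbb R^n$, possibly at random. Nature then reveals a unit vector $x_t$, and the learner receives the *directional gain*
$$\sum_{i=1}^k(u_i^\top x_t+c)^2. \tag{1.1}$$
The *regret* is the total gain of the best fixed set minus the expected total gain of the learner. For $c=0$ this is online PCA. For $c\neq0$ the orientation of the vectors within their span matters as well.

The algorithm of Koolen et al. has regret $O((1+|c|)\sqrt{kT})$, and they prove a lower bound of $\Omega(|c|\sqrt{kT})$. The algorithm stores an $n\times n$ matrix. In every trial it solves a semi-definite program and runs an $O(kn^3)$ decomposition. They single out $O(n^2)$ time, without too much extra regret, as the key open problem.

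We go below quadratic cost in both time and memory. Throughout, nature is *oblivious*: the data are arbitrary, but do not depend on the learner's random choices. We count operations on real numbers and stored real numbers. Uniform and Gaussian samples have unit cost, and diagonalizing an $r\times r$ symmetric matrix costs $\mathrm{poly}(r)$.

**Theorem 1.1** *There is a randomized algorithm that plays $k$ orthonormal vectors in every trial, uses $n\cdot\mathrm{poly}(k,\ln(nT))$ time per trial and memory, and has regret*
$$O\big((1+|c|\sqrt k)\,k^5\ln^5(nT)\,\sqrt T\big)$$
*on every fixed sequence of $T$ unit vectors.*

The source of the difficulty is feasibility. The expected gain is linear in the first two moments of the learner's set. These moments must satisfy two coupled matrix inequalities and two normalizations *in every trial*. The available linear-memory learners for PCA do not enforce such side constraints. Their guarantees are also for oblivious inputs, so we cannot steer them with Lagrange multipliers computed from their own predictions.

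Our algorithm has three parts.

- **Moves.** We consider the comparators in a region called the *focus*. We represent each by a vector of dimension $(n+1)k+1$, in such a way that *any* vector of length at most one describes a feasible direction of change, provided the current parameter has some slack.
- **Boosting.** A chain of eigenvector learners makes such moves, and each improves on the output of its predecessors. No learner receives feedback from itself. A penalty maintains the slack. Its price comes with a compensating negative term in the regret.
- **Refocusing.** When the price reaches a budget, we shrink the focus. This happens only $O(k\ln T)$ times. If it removes the best comparator, then we are already ahead of that comparator by enough to pay for a doubled budget.

### Related work

Online PCA was solved with matrix parameters by Warmuth and Kuzmin (2008), and the question of its running time goes back to Hazan et al. (2010). Allen-Zhu and Li (2017) and Carmon et al. (2019) avoid eigendecompositions, but they multiply by the accumulated data matrix. Garber (2019) obtained linear memory in a semi-adversarial model. Oja's update with a fixed step size can have linear regret on oblivious data (arXiv:2612.14446).

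The closest work is arXiv:2612.21107. It achieves nearly optimal regret for oblivious online PCA and $k$-PCA in linear memory, and so covers $c=0$. We use a result of that type as our base learner and claim no novelty for it. Appendix A proves the version we need. For $k=1$ the game is an online trust-region problem (see Ghai et al., 2021). Our concern is the case $k\ge2$, $c\ne0$, where orthogonality and orientation interact. For this case we know of no earlier algorithm with nearly $\sqrt T$ regret in nearly linear time or memory.

Several tools are borrowed. Chains of online learners appear in online boosting (Beygelzimer et al., 2015) and in Meta-Frank–Wolfe (Chen et al., 2018). Traces of inverse powers are used as potentials by Allen-Zhu et al. (2015). Focus regions, and restarts paid for by negative regret, come from bandit learning (Bubeck et al., 2017; see also Agarwal et al., 2017). Counting epochs by a determinant follows Abbasi-Yadkori et al. (2011).

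### Outline

Section 2 describes the parameter space and states the geometric theorem that supplies the moves. Section 3 gives the algorithm and bounds its regret. Section 4 proves the geometric theorem and accounts for the running time. Section 5 lists what remains open.

## 2. The parameter space

We write $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices, and $\|\cdot\|$ for the Euclidean or spectral norm. A symmetric $(n+1)\times(n+1)$ matrix $E$ has an $n\times n$ block $E_D$, an off-diagonal column $E_m$ and a corner entry $E_0$. The parameter space is
$$\mathcal K=\left\{Z=\begin{bmatrix}D&m\\ m^\top&1\end{bmatrix}:\ Z\succeq0,\ D\preceq I,\ \operatorname{tr}D=k\right\}.$$
A *frame* is a matrix $W=\begin{bmatrix}U\\ a^\top\end{bmatrix}\in\mathbb R^{(n+1)\times k}$ with $U^\top U=I$ and $\|a\|=1$. We call $WW^\top\in\mathcal K$ *pure*. Multiplying $W$ on the right by an orthogonal matrix does not change $WW^\top$, and can make $a=\mathbf 1/\sqrt k$. So the pure parameters are exactly those with $D=\sum_iu_iu_i^\top$ and $m=\sum_iu_i/\sqrt k$ for an orthonormal set.

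**Theorem 2.1** (Koolen et al., 2013, Theorem 2.1 and Section 4) *Every $Z\in\mathcal K$ is a mixture of at most $2(n+1)$ pure parameters. The mixture can be found in $O(kn^3)$ time.*

We prove Theorem 1.1 for general linear gains. Fix $\delta\in(0,\frac12]$ and put $\Lambda=\ln(nT/\delta)$.

**Theorem 2.2** *There is a randomized algorithm that chooses $Z_t\in\mathcal K$ before seeing $X_t$, such that for every fixed sequence of symmetric matrices with $\|X_t\|\le1$, with probability at least $1-\delta$,*
$$\max_{Z\in\mathcal K}\sum_{t=1}^T\langle X_t,Z-Z_t\rangle=O(k^5\Lambda^5\sqrt T).$$
*Each trial uses $\mathrm{poly}(k,\Lambda)$ products of $X_t$ with a vector, and $n\cdot\mathrm{poly}(k,\Lambda)$ further time and memory. Each $Z_t$ has rank $\mathrm{poly}(k,\Lambda)$ and is given in factored form.*

**Proof of Theorem 1.1** The expected gain (1.1) of a mixture with parameter $Z$ is $\langle X_t,Z\rangle+kc^2$, where $X_t$ has blocks $x_tx_t^\top$, $c\sqrt k\,x_t$ and $0$. Apply Theorem 2.2 to $X_t/(1+|c|\sqrt k)$ with $\delta=1/T$. The failure event adds at most $2(k+1)$ to the normalized regret. To play a set, apply Theorem 2.1 inside the range of $D$, which contains $m$ and has dimension $\mathrm{poly}(k,\Lambda)$, and sample from the mixture. ■

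### 2.1. Slack and focus

The *slack* of $Z\in\mathcal K$ is the block diagonal matrix $S(Z)$ of size $2n+1$. We write $S'$ for the linear part of this affine map:
$$S(Z)=(I-D)\oplus\begin{bmatrix}I&m\\ m^\top&1\end{bmatrix},\qquad S'(E)=(-E_D)\oplus\begin{bmatrix}0&E_m\\ E_m^\top&0\end{bmatrix}.$$
Put $\bar S(Z)=S(Z)+I/T$. Since $mm^\top\preceq D\preceq I$, we have $0\preceq S(Z)\preceq2I$. For pure $Z$,
$$S(Z)\succeq I-(P\oplus ff^\top),\qquad\text{where } P=UU^\top,\quad f=(m,-1)/\sqrt2. \tag{2.1}$$
The *center* $Z_{\rm cen}$ has $m=0$, and $D$ equal to $\frac k{k+1}$ times the projector on the first $k+1$ coordinates. It satisfies $I/(k+1)\preceq S(Z_{\rm cen})\preceq I$.

A *metric* is a matrix $H=H_1\oplus H_2\succeq I$ with the same blocks as $S$. A frame $W$ is *in focus* for $H$ if
$$\langle H-I,\bar S(WW^\top)\rangle\le3.$$

**Lemma 2.3** *If $W$ is in focus, then $S(WW^\top)\preceq5H^{-1}$, $\operatorname{tr}(H-I)\le3T$, $\|H\|\le4T$, and $\ln\det H\le(k+1)\ln(4T)+3$.*

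**Proof** With $S=S(WW^\top)$ we have
$$\|H^{1/2}SH^{1/2}\|=\|S^{1/2}HS^{1/2}\|\le\|S\|+\langle H-I,S\rangle\le5.$$
The next two claims follow from $\bar S\succeq I/T$. The projector in (2.1) has rank $k+1$. By Ky Fan's principle, the eigenvalues of $H-I$ other than the $k+1$ largest therefore sum to at most $3$. This gives the last claim. ■

### 2.2. Moves

Fix $\beta\ge1$. Call $Z\in\mathcal K$ *safe* if $S(Z)\succeq H^{-1}/\beta$. A symmetric matrix $\Delta$ is a *$B$-move* at $Z$ if
$$\Delta_0=0,\qquad\operatorname{tr}\Delta_D=0,\qquad\Delta\succeq-BZ,\qquad\pm S'(\Delta)\preceq B\,S(Z).$$
In that case $Z+\alpha\Delta\in\mathcal K$ for $0\le\alpha\le1/B$. Moreover $\Delta+BZ$ is positive semi-definite with trace $B(k+1)$, so $\Delta$ has trace norm at most $2B(k+1)$.

Let $d=(n+1)k+1$, and let $\mathcal Y$ be the set of $d\times d$ matrices $Y\succeq0$ with $\operatorname{tr}Y\le1$. The next theorem is proved in Section 4.

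**Theorem 2.4** *Fix a metric $H$ and a frame $W_0$ in focus, called the anchor. There is a number $B_0=O(\beta k^2)$, and for each safe $Z$ a linear map $\Delta_Z$, with these properties.*

*(a) For every $Y\in\mathcal Y$, $\Delta_Z(Y)$ is a $B_0$-move at $Z$.*

*(b) For every frame $W$ in focus there is a $z\in\mathbb R^d$ with $\|z\|\le1$ such that $\Delta_Z(zz^\top)=WW^\top-Z$ for all safe $Z$.*

It is essential that $z$ does not depend on $Z$. An eigenvector learner can then compete with $z$ while $Z$ changes from trial to trial.

## 3. Online algorithm

We use two subroutines. The first is Fixed Share (Herbster and Warmuth, 1998; Cesa-Bianchi et al., 2012). It deterministically mixes $r$ experts with gains in $[-1,1]$, in time $O(r)$ per trial. On every interval of trials, its regret to each expert is $O(\sqrt{T\ln(rT)})$. The second is the base learner of Appendix A.

**Lemma 3.1** *Let $\varepsilon\in(0,\frac12]$ and $\Lambda'=\ln(dT/\varepsilon)$. There is a randomized learner predicting $Y_t\in\mathcal Y$ with the following property. For every fixed sequence of symmetric matrices with $\|G_t\|\le1$, with probability at least $1-\varepsilon$,*
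$$\sum_{t\in\mathcal I}\langle G_t,zz^\top-Y_t\rangle\le O(\Lambda'^{3/2}\sqrt T)\qquad\text{for all intervals }\mathcal I\text{ and all }\|z\|\le1.$$
*It stores $\mathrm{poly}(\Lambda')$ vectors, which give $Y_t$ in factored form, and multiplies each by $G_t$ once per trial.*

The constants of the algorithm are
$$M=1+\Big\lceil\frac{(k+1)\ln(4T)+3}{\ln(3/2)}\Big\rceil,\qquad\beta=16M,\qquad\nu=2k+3,\qquad p=\lceil\log_2(\nu(2n+1)T)\rceil,$$
$$B=B_0+4(k+1)\beta,\qquad\alpha=\frac1{4p^2B^2},\qquad J=\Big\lceil\frac{\ln(\nu T)}\alpha\Big\rceil.$$
Thus $M$ and $\beta$ are $O(k\Lambda)$, $p=O(\Lambda)$, $B=O(k^3\Lambda)$ and $J=\mathrm{poly}(k,\Lambda)$.

The *budgets* are $\tau=1,2,4,\dots$, up to the first power of two exceeding $3p\nu\beta T$. Let $K=O(\Lambda)$ be their number, and put $\delta'=\delta/(2MK)$.

### 3.1. The penalty

Fix a metric $H$ and an anchor. For $Z\in\mathcal K$ with $S(Z)\succ0$, define
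$$\tilde S=\beta H^{1/2}S(Z)H^{1/2},\qquad\Psi(Z)=\nu\operatorname{tr}\tilde S^{-p},\qquad N(Z)=p\nu\beta\,H^{1/2}\tilde S^{-p-1}H^{1/2}.$$
At the center $\tilde S\succeq2I$, so $\Psi(Z_{\rm cen})\le1/T$.

**Lemma 3.2** *Suppose $\Psi(Z)\le\nu$, and write $N=N(Z)$. Then $Z$ is safe, and*
$$\langle N,S(Z)\rangle=p\Psi(Z),\qquad\langle N,H^{-1}\rangle\le p\nu\beta,\qquad(p+2)\Psi(Z)\le\frac4\beta\langle N,H^{-1}\rangle+\frac{p+2}T. \tag{3.1}$$
*For every $B$-move $\Delta$ at $Z$,*
$$\Psi(Z+\alpha\Delta)\le(1+\alpha)\Psi(Z)-\alpha\langle N,S'(\Delta)\rangle. \tag{3.2}$$

**Proof** Since $\operatorname{tr}\tilde S^{-p}\le1$, we have $\tilde S\succeq I$, which means that $Z$ is safe. The identity in (3.1) is immediate. Also $\langle N,H^{-1}\rangle=p\nu\beta\operatorname{tr}\tilde S^{-p-1}\le p\nu\beta$. An eigenvalue $s\le2$ of $\tilde S$ satisfies $(p+2)s^{-p}\le4p\,s^{-p-1}$. The eigenvalues above $2$ contribute at most $1/T$ to $\Psi$ in total. This proves (3.1).

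After the move, $\tilde S$ becomes $\tilde S^{1/2}(I+\Xi)\tilde S^{1/2}$ for a symmetric $\Xi$ with $\|\Xi\|\le\alpha B\le1/(2p)$. The inequality of Lieb and Thirring (1976) states that $\operatorname{tr}(A^{1/2}A'A^{1/2})^p\le\operatorname{tr}(A^pA'^p)$ for $A,A'\succeq0$ and $p\ge1$. Also $(1+x)^{-p}\le1-px+4p^2x^2$ for $|x|\le1/(2p)$ and $p\geq2$. Hence
$$\Psi(Z+\alpha\Delta)\le\nu\operatorname{tr}\big(\tilde S^{-p}(I+\Xi)^{-p}\big)\le\Psi(Z)-p\nu\operatorname{tr}(\tilde S^{-p}\Xi)+4p^2\alpha^2B^2\Psi(Z).$$
Here $p\nu\operatorname{tr}(\tilde S^{-p}\Xi)=\alpha\langle N,S'(\Delta)\rangle$ and $4p^2\alpha^2B^2=\alpha$. ■

### 3.2. Boosting within a focus

We add a small drift $\Theta_Z=\frac{k+1}T(Z_{\rm cen}-Z)$ to each move. At a safe $Z$, Lemma 2.3 gives $S(Z_{\rm cen})\preceq I\preceq4T\beta S(Z)$. So the drift is a $4(k+1)\beta$-move, and $\Delta_Z(Y)+\Theta_Z$ is a $B$-move for every $Y\in\mathcal Y$.

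> **Algorithm 1: Learning within a focus**
>
> Start $J$ independent base learners, each with $\varepsilon=\delta'/J$. In trial $t$:
>
> 1. Set $Z_t^0=Z_{\rm cen}$.
> 2. For $j=0,\dots,J-1$, let $Y_t^j$ be the prediction of learner $j$. With $Z=Z_t^j$, set
> $$Z_t^{j+1}=Z+\alpha\big(\Delta_Z(Y_t^j)+\Theta_Z\big).$$
> If $\Psi(Z_t^{j+1})>\nu$, replace $Z_t^{j+1}$ by $Z_{\rm cen}$.
> 3. Output $Z_t=Z_t^J$ and the *certificate* $N_t=\sum_{j<J}\alpha(1-\alpha)^{J-1-j}N(Z_t^j)$.
> 4. Receive $X_t$. Give learner $j$ the matrix $G_t^j/(2Bp\nu)$, where the symmetric matrix $G_t^j$ is defined, with $Z=Z_t^j$, by
> $$\langle G_t^j,Y\rangle=\langle X_t,\Delta_Z(Y)\rangle+\langle N(Z),S'(\Delta_Z(Y))\rangle.$$

Every $Z_t^j$ lies in $\mathcal K$ and has $\Psi(Z_t^j)\le\nu$. Therefore $\langle N_t,H^{-1}\rangle\le p\nu\beta$. Testing $G_t^j$ on unit vectors gives $\|G_t^j\|\le2B(k+1)+Bp\nu\le2Bp\nu$.

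**Theorem 3.3** *There is an $R=O(k^4\Lambda^4\sqrt T)$ such that the following holds for every fixed sequence with $\|X_t\|\le1$, with probability at least $1-\delta'$. For every interval $\mathcal I$ and every $Z^*=WW^\top$ with $W$ in focus,*
$$\sum_{t\in\mathcal I}\langle X_t,Z^*-Z_t\rangle\le R+\frac4\beta\sum_{t\in\mathcal I}\langle N_t,H^{-1}\rangle-\sum_{t\in\mathcal I}\langle N_t,\bar S(Z^*)\rangle. \tag{3.3}$$

**Proof** The input of learner $j$ is determined by the data and by the randomness of learners $0,\dots,j-1$. Conditioned on these it is a fixed sequence. So with probability at least $1-\delta'$, the conclusion of Lemma 3.1 holds for all $J$ learners. Assume this.

Let $F_t(Z)=\langle X_t,Z\rangle-\Psi(Z)$. A replacement in step 2 can only increase $F_t$, because $\Psi(Z)>\nu$ implies $F_t(Z)<-k-2\le F_t(Z_{\rm cen})$.

Write $Z=Z_t^j$ and $N=N(Z)$. Using $S(Z_{\rm cen})\succeq I/(k+1)$ and (3.1), the drift satisfies
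$$\langle X_t,\Theta_Z\rangle+\langle N,S'(\Theta_Z)\rangle\ge\frac{\operatorname{tr}N-(k+1)(p+1)\nu}T.$$
By (3.2),
$$\frac{F_t(Z_t^{j+1})-F_t(Z)}\alpha\ge\langle G_t^j,Y_t^j\rangle-\Psi(Z)+\frac{\operatorname{tr}N-(k+1)(p+1)\nu}T. \tag{3.4}$$
For the vector $z$ that Theorem 2.4(b) assigns to $W$,
$$\langle G_t^j,zz^\top\rangle=\langle X_t,Z^*\rangle-F_t(Z)+\langle N,S(Z^*)\rangle-(p+1)\Psi(Z).$$

Let $e_j=\sum_{t\in\mathcal I}\big(\langle X_t,Z^*\rangle-F_t(Z_t^j)\big)$. Sum (3.4) over $\mathcal I$, replace $Y_t^j$ by $zz^\top$ using Lemma 3.1, and bound $(p+2)\Psi$ by (3.1). This gives
$$e_{j+1}\le(1-\alpha)e_j+\alpha R_1+\alpha\sum_{t\in\mathcal I}\Big\langle N(Z_t^j),\ \frac4\beta H^{-1}-\bar S(Z^*)\Big\rangle,$$
where $R_1=O(Bp\nu\Lambda^{3/2}\sqrt T)$. Since $e_0\le\nu T$, we have $(1-\alpha)^Je_0\le1$. Unrolling the recursion bounds $e_J$ by the right side of (3.3) with $R=R_1+1$. The left side is at most $e_J$, because $\Psi\ge0$. ■

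### 3.3. Refocusing

The middle term of (3.3) is the price of keeping slack. The last term is a refund, which is large for comparators that have slack in the directions the certificate weighs. We therefore focus on the comparators whose refund is still small.

> **Algorithm 2: The copy with budget $\tau$**
>
> Start with $H=I$ and any frame as anchor. Let $r=\lceil16\ln(4/\delta')\rceil$. Repeat the following *epoch*.
>
> 1. Run a fresh instance of Algorithm 1 until the sum of $\langle N_t,H^{-1}\rangle$ over the epoch first reaches $\tau$. Meanwhile accumulate $h_i=\sum_tN_t^{1/2}g_{t,i}$ for $i\le r$, where the $g_{t,i}$ are independent standard Gaussian vectors.
> 2. Let $\hat N$ be the block diagonal part of $\frac1r\sum_ih_ih_i^\top$. Replace $H$ by $H+\hat N/\tau$.
> 3. Halt if $M$ epochs are complete or $\operatorname{tr}(H-I)>3T$. Otherwise find a frame $W$ minimizing $\langle H-I,\bar S(WW^\top)\rangle$ to within $1$. If it is in focus, make it the anchor. If not, halt.
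>
> After halting, output $Z_{\rm cen}$ and $N_t=0$ in all remaining trials.

The full algorithm runs one copy for each budget. It mixes their outputs $Z_t^\tau$ by Fixed Share, using the gains $\langle X_t,Z_t^\tau\rangle/(k+1)$.

**Proof of the regret bound in Theorem 2.2** By Theorem 2.1 there is a pure maximizer $Z^*=WW^\top$. It depends only on the data.

We first fix a good event. Condition on everything up to the end of an epoch except that epoch's vectors $g_{t,i}$. The $h_i$ are then independent Gaussian vectors with covariance $\sum_tN_t$. For a block diagonal $A\succeq0$, the quantity $\langle\hat N,A\rangle$ is a weighted sum of independent $\chi^2_1$ variables. Its mean is $\sum_t\langle N_t,A\rangle$, and each weight is at most $1/r$ times the mean. By the standard tail bounds (Laurent and Massart, 2000, Lemma 1), it is within a factor $2$ of its mean except with probability $2e^{-r/16}$.

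Apply this to $A=\bar S(Z^*)$, and to $A=H^{-1}$ for the metric used in the epoch. Also apply Theorem 3.3 to each epoch, conditioning on the past and imagining that its instance runs until trial $T$. There are at most $MK$ epochs in total. So all these conclusions hold with probability at least $1-\delta$, and we assume them from now on.

Consider the copy with budget $\tau$, and let
$$\Gamma_t^\tau=\sum_{s\le t}\langle N_s,\bar S(Z^*)\rangle$$
be its accumulated refund, which is nondecreasing in $t$. We claim that the copy does not halt at the end of a trial $t$ with $\Gamma_t^\tau<\tau$.

Indeed, the updated metric then satisfies $\langle H-I,\bar S(Z^*)\rangle\le2\Gamma_t^\tau/\tau<2$. So $W$ and the approximate minimizer are both in focus, and $\operatorname{tr}(H-I)\le3T$. Furthermore, each completed epoch multiplies $\det H$ by at least $1+\langle\hat N,H^{-1}\rangle/\tau\ge3/2$. By Lemma 2.3, fewer than $M$ epochs are complete. This proves the claim.

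Now let $s<t$ and $\Gamma_{t-1}^\tau<\tau$. The trials $s+1,\dots,t$ meet at most $M$ epochs, and $W$ is in focus in all of them. In each epoch the sum of $\langle N_t,H^{-1}\rangle$ is at most $\tau+p\nu\beta$. Adding up (3.3) and using $\beta=16M$ gives
$$\sum_{i=s+1}^t\langle X_i,Z^*-Z_i^\tau\rangle\le R'+\frac\tau4-(\Gamma_t^\tau-\Gamma_s^\tau),\qquad R'=M(R+4p\nu). \tag{3.5}$$

Call a budget *exhausted* if $\Gamma_T^\tau\ge\tau$. The largest budget is not exhausted: its first epoch never ends, so $H=I$ throughout, and $\Gamma_T^\tau\le3\sum_t\operatorname{tr}N_t\le3p\nu\beta T<\tau$.

If no budget is exhausted, then the copy with $\tau=1$ has regret at most $R'+\frac14$. Otherwise let $\tau$ be the largest exhausted budget, and let $t$ be the first trial with $\Gamma_t^\tau\ge\tau$. Follow copy $\tau$ through trial $t$ and copy $2\tau$ afterwards. By (3.5), this has regret at most
$$\Big(R'+\frac\tau4-\tau\Big)+\Big(R'+\frac{2\tau}4\Big)\le2R'.$$
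Fixed Share adds $O(k\sqrt{T\Lambda})$ on each of the two intervals. Finally $R'=O(k^5\Lambda^5\sqrt T)$. ■

## 4. The moves

We now prove Theorem 2.4. We first find coordinates in which the focus lies in a small Euclidean ball. Points of this ball need not be frames, so they may violate the two equalities in the definition of $\mathcal K$. We then show that a safe parameter has enough room to absorb both errors.

### 4.1. Coordinates around the anchor

Write the anchor as $W_0=\begin{bmatrix}U_0\\ a_0^\top\end{bmatrix}$, and put $Z^\circ=W_0W_0^\top$, $P_0=U_0U_0^\top$ and $b=U_0a_0$. Let $\sigma_1$ be the sum of the $k$ smallest eigenvalues of $H_1^{-1}$. Let $\sigma_2$ be the smallest eigenvalue of $H_2^{-1}$.

For symmetric $E$, and for $V=\begin{bmatrix}V_1\\ v^\top\end{bmatrix}\in\mathbb R^{(n+1)\times k}$, define
$$\|E\|_\circ^2=\|H_1^{1/2}E_DH_1^{1/2}\|_F^2+\frac{(\operatorname{tr}E_D)^2}{\sigma_1^2}+\frac{\|E_m\|^2}{\sigma_2}+\frac{(b^\top E_m)^2}{\sigma_2^2}+\frac{E_0^2}{\sigma_2^2},$$
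$$q(V)=\|H_1^{1/2}V_1\|_F^2+\frac{\|V_1\|_F^2}{\sigma_1}+\frac{\|v\|^2+\|V_1^\top b\|^2}{\sigma_2},$$
$$\|V\|_\bullet^2=q(V)+\|VW_0^\top+W_0V^\top\|_\circ^2.$$
Both norms come from inner products.

**Lemma 4.1** *We have $\|VV^\top\|_\circ\le3q(V)$ and $\pm S'(E)\preceq8\|E\|_\circ H^{-1}$.*

**Proof** The blocks of $VV^\top$ are $V_1V_1^\top$, $V_1v$ and $\|v\|^2$. By Cauchy–Schwarz and $H_1\succeq I$, each of the five terms of $\|VV^\top\|_\circ^2$ is at most $q(V)^2$.

The second claim is immediate for the first block of $S'(E)$. The quadratic form of the second block at $(y,s)$ is
$$2sE_m^\top y=2sE_m^\top(y+sb)-2s^2E_m^\top b.$$
Its absolute value is at most $\|E\|_\circ(\|y+sb\|^2+3\sigma_2s^2)$. Here $\|y+sb\|^2$ is the form of the second block of $S(Z^\circ)$, and that block is at most $5H_2^{-1}$ by Lemma 2.3. Also $\sigma_2I\preceq H_2^{-1}$. ■

**Lemma 4.2** *There is a $\rho=O(k)$, depending only on $k$, such that every frame $W$ in focus satisfies $\|WO-W_0\|_\bullet\le\rho$ for some orthogonal $k\times k$ matrix $O$.*

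**Proof** Let $P$, $m$ and $f$ belong to $W$ as in (2.1). Let $\Pi$ project on $k$ eigenvectors of $H_1^{-1}$ with the smallest eigenvalues. By Lemma 2.3,
$$\|P-\Pi\|_F^2=2\langle\Pi,I-P\rangle\le10\sigma_1,$$
and the same holds for $P_0$. The same argument in the second block, using (2.1) and $f_0=(b,-1)/\sqrt2$, gives $\|ff^\top-f_0f_0^\top\|_F^2\le40\sigma_2$. The off-diagonal column of this difference is $(b-m)/2$. Hence
$$\|P-P_0\|_F^2\le40\sigma_1,\qquad\|m-b\|^2\le80\sigma_2. \tag{4.1}$$

By the polar decomposition we may replace $W$ by some $WO$ so that $A=U_0^\top U$ is symmetric positive semi-definite. Put $V=W-W_0$. Then
$$V_1(I+A)=(I-P_0)U-(I-P)U_0,\qquad\|(I+A)^{-1}\|\le1.$$
Therefore $\|V_1\|_F\le2\|P-P_0\|_F$, and for every $y$,
$$\|V_1^\top y\|\le\|(I-P_0)y\|+\|(I-P)y\|.$$

The last inequality and Lemma 2.3 give $V_1V_1^\top\preceq20H_1^{-1}$. Since $V_1$ has rank at most $k$, it follows that $\|H_1^{1/2}V_1\|_F^2\le20k$. Taking $y=b$ gives $\|V_1^\top b\|\le\|(I-P)b\|\le\|m-b\|$. Finally
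$$v=U^\top m-U_0^\top b=U^\top(m-b)+V_1^\top b,$$
so $\|v\|\le2\|m-b\|$. With (4.1) we obtain $q(V)\le20k+560$.

Next consider $E=WW^\top-Z^\circ$. It has $\operatorname{tr}E_D=E_0=0$, $E_m=m-b$ and $b^\top E_m=-\|m-b\|^2/2$. By Lemma 2.3, the matrix $H_1^{1/2}(P-P_0)H_1^{1/2}$ has norm at most $5$, and its rank is at most $2k$. Thus $\|E\|_\circ^2\le50k+80+1600$. Since $VW_0^\top+W_0V^\top=E-VV^\top$, Lemma 4.1 gives $\|V\|_\bullet=O(k)$. ■

### 4.2. A safe parameter can absorb both errors

We need two matrices that can be added to or subtracted from $Z$. One adjusts the corner entry. The other adjusts the trace without touching the corner. The second is large enough because $\operatorname{tr}D$ is an integer.

**Lemma 4.3** *Let $Z$ be safe. Put $\gamma_1=\operatorname{tr}(D-D^2)$ and $\gamma_2=1-\|m\|^2$. Then $\gamma_i\ge\sigma_i/\beta$ for $i=1,2$. There are matrices $C_1,C_2$ with $0\preceq C_i\preceq Z$ and $\pm S'(C_i)\preceq3S(Z)$, such that*
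$$(C_1)_0=0,\qquad\operatorname{tr}(C_1)_D\ge\gamma_1/3,\qquad(C_2)_0=\gamma_2,\qquad\operatorname{tr}(C_2)_D=\gamma_1.$$

**Proof** By safety and Ky Fan's principle, $\gamma_1=\langle D,I-D\rangle\ge\langle D,H_1^{-1}\rangle/\beta\ge\sigma_1/\beta$. The second block of $S(Z)$ has smallest eigenvalue $1-\|m\|$, so $\gamma_2\ge1-\|m\|\ge\sigma_2/\beta$.

Put $x=(I-D)m$ and define
$$C_2=\begin{bmatrix}D-D^2&x\\ x^\top&\gamma_2\end{bmatrix},\qquad C_1=\begin{bmatrix}D-D^2-xx^\top/\gamma_2&0\\ 0&0\end{bmatrix}.$$
Factor $Z=QQ^\top$, and let $Q_1$ consist of the first $n$ rows of $Q$. Then $C_2=Q(I-Q_1^\top Q_1)Q^\top$ and $\|Q_1\|\le1$, so $0\preceq C_2\preceq Z$. Taking the Schur complement gives $0\preceq C_1\preceq C_2$.

The first blocks of $S'(C_i)$ are bounded because $0\preceq(C_i)_D\preceq D-D^2\preceq I-D$. The second block vanishes for $C_1$. For $C_2$, the inequality $D\succeq mm^\top$ gives $\|x\|^2\le x^\top m\le\gamma_2$. Hence
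$$|2s\,x^\top y|=|2s\,x^\top(y+sm)-2s^2x^\top m|\le3\big(\|y+sm\|^2+\gamma_2s^2\big).$$
The bracket is the quadratic form of the second block of $S(Z)$.

It remains to bound the trace of $C_1$. Let $\lambda_i$ be the eigenvalues of $D$, ordered so that $\theta_i=\lambda_i(1-\lambda_i)$ is largest for $i=1$. Since $xx^\top/\gamma_2\preceq D-D^2$, we have $\|x\|^2/\gamma_2\le\theta_1$. So $\operatorname{tr}(C_1)_D\ge\sum_{i>1}\theta_i$. The $\lambda_i$ sum to an integer, and therefore
$$\theta_1\le\operatorname{dist}(\lambda_1,\mathbb Z)\le\sum_{i>1}\operatorname{dist}(\lambda_i,\mathbb Z)\le2\sum_{i>1}\theta_i.$$
Thus $\sum_{i>1}\theta_i\ge\gamma_1/3$. ■

**Proof of Theorem 2.4** Let $L$ be the inverse square root of the operator on $\mathbb R^{(n+1)\times k}$ that represents $\|\cdot\|_\bullet^2$, so that $\|Ly\|_\bullet=\|y\|_F$. Write $z\in\mathbb R^d$ as $(y,s)$ with $y\in\mathbb R^{(n+1)\times k}$, and put
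$$W(z)=2(sW_0+\rho Ly).$$
Define linear maps $\Phi$ and $\omega$ on symmetric matrices by $\Phi(zz^\top)=W(z)W(z)^\top$ and $\omega(zz^\top)=4s^2$. Given $Y$, set
$$E=\Phi(Y)-\omega(Y)Z^\circ,\qquad\kappa_2=\frac{E_0}{\gamma_2},\qquad\kappa_1=\frac{\operatorname{tr}E_D-\kappa_2\gamma_1}{\operatorname{tr}(C_1)_D},$$
$$\Delta_Z(Y)=\Phi(Y)-\omega(Y)Z-\kappa_1C_1-\kappa_2C_2.$$
This is linear in $Y$. Since $Z$ and $Z^\circ$ have the same corner and the same trace, $\Delta=\Delta_Z(Y)$ satisfies $\Delta_0=\operatorname{tr}\Delta_D=0$.

For (a), first take $Y=zz^\top$ with $\|z\|\le1$, and put $V=\rho Ly$. Then
$$E=4s(VW_0^\top+W_0V^\top)+4VV^\top,$$
so $\|E\|_\circ\le4\rho+12\rho^2=O(k^2)$ by Lemma 4.1. By convexity this bound holds for all $Y\in\mathcal Y$, as do $\Phi(Y)\succeq0$ and $0\le\omega(Y)\le4$.

Lemma 4.3 gives $|\kappa_2|\le\beta\|E\|_\circ$ and $|\kappa_1|\le6\beta\|E\|_\circ$. Hence $\Delta\succeq-(4+7\beta\|E\|_\circ)Z$. Moreover
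$$S'(\Delta)=S'(E)+\omega(Y)\big(S(Z^\circ)-S(Z)\big)-\kappa_1S'(C_1)-\kappa_2S'(C_2).$$
Lemmas 4.1, 2.3 and 4.3, together with $H^{-1}\preceq\beta S(Z)$, give $\pm S'(\Delta)\preceq(29\|E\|_\circ+20)\beta\,S(Z)$. This proves (a).

For (b), take $O$ from Lemma 4.2, and let $s=\frac12$ and $y=L^{-1}(WO-W_0)/(2\rho)$. Then $\|z\|\le1$, $W(z)=WO$ and $\omega(zz^\top)=1$. So $E=WW^\top-Z^\circ$, both $\kappa_i$ vanish, and $\Delta_Z(zz^\top)=WW^\top-Z$. ■

### 4.3. Time and memory

We finish the proof of Theorem 2.2. Below, *small* means $\mathrm{poly}(k,\Lambda)$. There are $KJ$ base learners running at any time, which is a small number.

*Matrices.* The rank of $H-I$ is at most $2Mr$. The ranges of $C_1$ and $C_2$ lie in that of $Z$. So step 2 of Algorithm 1 adds to the range of $Z_t^j$ only the ranges of $\Phi(Y_t^j)$ and $Z_{\rm cen}$. Since $\operatorname{rank}\Phi(Y)\le k\operatorname{rank}Y$, and every trial starts from $Z_{\rm cen}$, all parameters have small rank.

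Consequently each of $H$, $S(Z)$, $\tilde S$, $N(Z)$ and $N_t$ is a multiple of the identity plus a matrix of small rank. We store them in that form. Sums, products, powers and traces then take time $n\cdot\mathrm{poly}(k,\Lambda)$.

*The map $L$.* Let $\mathcal V\subseteq\mathbb R^n$ be spanned by the ranges of $H_1-I$ and $U_0$. The norm $\|V\|_\bullet$ is unchanged when an orthogonal map that fixes $\mathcal V$ pointwise is applied to $V_1$. Split $V=V^\parallel+V^\perp$, with columns in $\mathcal V\oplus\mathbb R$ and $\mathcal V^\perp$ respectively. The invariance gives
$$\|V\|_\bullet^2=\|V^\parallel\|_\bullet^2+\operatorname{tr}(V^\perp AV^{\perp\top})$$
for a $k\times k$ matrix $A$. So $L$ is found by diagonalizing two small matrices, and can be applied within the stated time.

*Products with $G_t^j$.* Let $\tilde X$ represent the linear functional $\langle X_t,\cdot\rangle+\langle N(Z),S'(\cdot)\rangle$. The $\kappa_i$ are linear in $\operatorname{tr}\Phi_D$, $\Phi_0$ and $\omega$. Hence
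$$z^\top G_t^jz=\operatorname{tr}\Big(W(z)^\top\big(\tilde X+(\vartheta_1I\oplus\vartheta_2)\big)W(z)\Big)+\vartheta_3s^2,$$
where the scalars $\vartheta_i$ are computed from $\langle\tilde X,Z\rangle$, $\langle\tilde X,C_1\rangle$ and $\langle\tilde X,C_2\rangle$. These require a small number of products with $X_t$. Each product with $G_t^j$ then takes $k$ more products with $X_t$ and two applications of $L$.

*Anchors.* The objective in step 3 of Algorithm 2 is affine in $Z$, with coefficients of size $O(T)$. Its data lie in the small subspace spanned by the range of $H_1-I$ and the off-diagonal column of $H_2$. Enlarge this subspace by $k+1$ dimensions, or to all of $\mathbb R^n$ if that is smaller. Any frame can be rotated into the enlarged space while the original subspace stays fixed, and this preserves the objective.

It therefore suffices to solve a small, strictly feasible semi-definite program to additive accuracy $1$. We decompose its solution by Theorem 2.1 and keep the best pure component. ■

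## 5. Conclusion

Against an oblivious opponent, a fixed number of directions can be learned with nearly optimal regret, at a cost within logarithmic factors of reading the instance. The full moment matrix is never stored, and no projection onto the full parameter space is computed. The argument rests on two properties of that space: the slack of a pure parameter has a kernel of small dimension, and moves exist in the sense of Theorem 2.4. It would be interesting to know which other kernels share these properties.

Our regret bound has a much worse dependence on $k$ than the optimal $\sqrt k$, and the polynomial in the running time has high degree. The algorithm settles the asymptotic question for fixed $k$, but it is not practical as it stands. We have not analyzed finite precision, and the proof does not cover an opponent who reacts to the learner's plays. The main remaining problem is whether regret $(1+|c|)\sqrt{kT}$ and time $nk$ per trial can be achieved together, up to logarithmic factors.

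## Appendix A. The base learner (Lemma 3.1)

We use Oja's update with a random complex step size. The analysis is inspired by the complex interpolation proof of the multivariate Golden–Thompson inequality (Sutter et al., 2017). Mixing independent randomized copies to obtain a high-probability bound is also done in arXiv:2612.21107.

Let $\eta=\sqrt{\ln(2d)/T}$. If $\eta>\frac12$, then predicting $Y_t=0$ suffices. Otherwise define $h>0$ by $\cosh h=4T+4$.

A *particle* draws $w_1$ uniformly from $\{\pm1\}^d$, and draws $\xi\in\mathbb C$ uniformly from the rectangle $\frac12\le\operatorname{Re}\xi\le\frac32$, $|\operatorname{Im}\xi|\le h+1$. With $\zeta=\eta\xi$ it uses
$$w_{t+1}=(I+\zeta G_t)w_t,\qquad Y_t=\operatorname{Re}(w_tw_t^*)/\|w_t\|^2.$$
Almost surely $\zeta$ is not real, so $w_t\ne0$. The matrix $Y_t$ lies in $\mathcal Y$ and has rank at most two.

**Lemma A.1** *On any fixed sequence $G_1,\dots,G_\ell$ of symmetric matrices with $\|G_t\|\le1$ and $\ell\le T$, a particle satisfies*
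$$\lambda_{\max}\Big(\sum_tG_t\Big)-\sum_t\langle G_t,Y_t\rangle\le O\big(\sqrt{T\ln(2d)}\big)$$
*with probability $\Omega(1/\ln^3T)$.*

**Proof** Let $\lambda$ be the top eigenvalue of $\sum_tG_t$, and $u$ a real unit eigenvector for it. Put $A(\zeta)=(I+\zeta G_\ell)\cdots(I+\zeta G_1)$ and $x=\operatorname{Re}\zeta$. Define the entire function
$$Q(\xi)=u^\top A(\zeta)u\cdot\exp(-\lambda\zeta+T\zeta^2/2).$$

Each step satisfies $\|w_{t+1}\|^2\le\|w_t\|^2\exp(2x\langle G_t,Y_t\rangle+|\zeta|^2)$. For any complex vector $a$ we have $\mathbb E|a^\top w_1|^2=\|a\|^2$ and $\mathbb E|a^\top w_1|^4\le3\|a\|^4$. Apply the Paley–Zygmund inequality with $a=A(\zeta)^\top u$. It shows that, given $\xi$, we have $\|A(\zeta)w_1\|\ge|u^\top A(\zeta)u|/\sqrt2$ with probability at least $1/12$. In that case
$$x\Big(\lambda-\sum_t\langle G_t,Y_t\rangle\Big)\le-\ln|Q(\xi)|+Tx^2+\tfrac12\ln(2d).$$
Since $\eta/2\le x\le3\eta/2$, it suffices to show that $\ln|Q|>-3$ on a part of the sampling rectangle of area $\Omega(1/\ln^2T)$.

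We have $Q(0)=1$ and $Q'(0)=0$. For $0\le\operatorname{Re}\xi\le2$, the bounds $\|I+\zeta G_t\|^2\le1+2x+|\zeta|^2$ and $|\lambda|\le T$ give
$$\ln|Q(\xi)|\le2Tx+Tx^2\le2T\operatorname{Re}\xi.$$

Consider $Q(\xi)\exp(2\xi-\sin\xi)$ on the rectangle $0\le\operatorname{Re}\xi\le1$, $|\operatorname{Im}\xi|\le h$. Its modulus is at most $1$ on the left edge. The same is true on the horizontal edges, because there $\operatorname{Re}\sin\xi\ge\frac12\operatorname{Re}\xi\cdot\cosh h$. Its value and derivative at $0$ both equal $1$, so its modulus exceeds $1$ somewhere inside. By the maximum principle it exceeds $1$ at some point $\xi_0$ of the right edge. At that point $\ln|Q(\xi_0)|>-2$.

The function $\varphi=\max(\ln|Q|+3,0)$ is continuous and subharmonic, and $\varphi(\xi_0)\ge1$. It is at most $3T+3$ on the disc of radius $\frac12$ around $\xi_0$, and this disc lies in the sampling rectangle. Write the area of $\{\varphi>0\}$ in the disc as $\pi s^2/2$. By the mean value inequality, every point within $\frac12-s$ of $\xi_0$ has a point within distance $s$ at which $\varphi$ is at least twice as large. Iterating from $\xi_0$ gives $2^{\lfloor1/(2s)\rfloor}\le3T+3$. Hence $s=\Omega(1/\ln T)$. ■

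**Proof of Lemma 3.1** For each power of two up to $T$, divide the trials into consecutive blocks of that length. Run $O(\Lambda'^4)$ independent particles for each length, restarting them with fresh randomness at every block. There are $O(T)$ blocks in all. By Lemma A.1, with probability at least $1-\varepsilon$ every block has a successful particle.

Mix all the particles, together with the constant prediction $0$, by Fixed Share. On each block, a vector with $\|z\|\le1$ gains at most $\max(\lambda_{\max}(\sum_tG_t),0)$. So the mixture has regret $O(\sqrt{T\Lambda'})$ on every block. Every interval is a disjoint union of $O(\ln T)$ blocks. ■
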